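\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\allowdisplaybreaks

\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\rmN}{\mathrm{N}}
\newcommand{\sfA}{\mathsf{A}}
\newcommand{\sfH}{\mathsf{H}}
\newcommand{\supp}{\mathsf{supp}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Scalar Gaussian Wiretap Channel: A Short Proof of the Quadratic Support-Size Bound Under an Amplitude Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note concerns the scalar Gaussian wiretap channel with input amplitude at most $\sfA$, noise variance $\sigma_1^2$ at the legitimate receiver, and noise variance $\sigma_2^2>\sigma_1^2$ at the eavesdropper. A theorem of Barletta and Dytso bounds the support size of the optimal input by the number of zeros of an auxiliary function, and bounds that number by $\rho\sfA^2/\sigma_1^2+O(\log\sfA)$ for an explicit $\rho=\rho(\sigma_1,\sigma_2)$. We give a short, self-contained proof of both bounds, based on Jensen's inequality, the mean value theorem and the maximum modulus principle. It yields a smaller leading coefficient and, for fixed noise variances, a bounded remainder.
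\end{abstract}

\section{Introduction}
Let an input $X$ with $|X|\le\sfA$ be received as
\begin{align}
Y_1&=X+N_1,\\
Y_2&=X+N_2
\end{align}
by a legitimate user and by an eavesdropper, respectively. Here $X,N_1,N_2$ are independent and $N_k\sim\mathcal{N}(0,\sigma_k^2)$. We take $\sfA>0$ and $0<\sigma_1<\sigma_2$ throughout, since no positive secret rate is possible when $\sigma_1\ge\sigma_2$. The secrecy-capacity is
\begin{equation}
C_s=\max_{P_X:\,|X|\le\sfA} I(X;Y_1)-I(X;Y_2). \label{eq:Cs}
\end{equation}
We fix a maximizer $P_{X^\star}$ and ask how many points its support can have.

\paragraph{Literature Review}
The wiretap model goes back to Wyner \cite{Wyner}. Ozel, Ekrem and Ulukus \cite{Ozel} adapted the argument of Smith \cite{Smith} to show that the maximum in \eqref{eq:Cs} is attained by a distribution with finite support. Barletta and Dytso \cite[Thm.~1]{BD} gave a bound of order $\sfA^2/\sigma_1^2$ on the size of that support.\footnote{The abstract of \cite{BD} prints the order as $\sfA/\sigma_1^2$. The theorem itself is quadratic in $\sfA$, both there and in \cite{FBD}.} Their theorem, which reappears with the same constants in \cite{FBD}, is the subject of this note. Its proof follows the plan devised by Dytso, Yagli, Poor and Shamai \cite{DYPS} for the point-to-point channel. Karlin's oscillation theorem \cite{Karlin} turns mass points into zeros of an auxiliary function, and Tijdeman's lemma \cite{Tijdeman} counts those zeros. Polyanskiy and Wu \cite{PW} use a similar count for maximum likelihood estimation of mixtures.

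More recently, Liu, Xu and Xu \cite{LXX} described the first change of the optimal wiretap support as $\sfA$ increases, and Li \cite{Li} obtained the growth rate $\sfA^{4/3}$ for the channel without an eavesdropper. We know of no treatment of the quadratic wiretap bound other than \cite{BD,FBD}.

\paragraph{Outline and Contributions}
Section~\ref{sec:main} states a slightly stronger form of \cite[Thm.~1]{BD}, Section~\ref{sec:proofs} proves it, and Section~\ref{sec:conclusion} comments on what is left open. We keep the plan of \cite{DYPS,BD} and the functions $g$ and $h$ of \cite{BD}.

The new step is to apply Jensen's inequality to the \emph{ratio} of the two output densities, under the posterior distribution of the input. In \cite{BD} the two densities are estimated separately. The resulting inequality (Lemma~\ref{lem:posterior}) does two jobs. It confines the zeros to $|y|\le\sfA+O(1)$, instead of $|y|\le\frac{\sigma_2+\sigma_1}{\sigma_2-\sigma_1}\sfA+O(1)$, and it supplies the lower estimate needed to count them. On the shorter interval, one crude use of the maximum modulus principle already beats the constant of \cite{BD}. Total positivity, Tijdeman's lemma, the power-constrained secrecy-capacity and a separate finiteness argument are not needed. Nor is the growth estimate \cite[Lemma~5]{BD}, which is stated there without proof and lacks an exponential factor (Remark~\ref{rem:growth}).

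\paragraph{Notation}
Logarithms are natural, $\sfH(\cdot)$ is differential entropy, and $\phi_\sigma(z)=\rme^{-z^2/(2\sigma^2)}/\sqrt{2\pi\sigma^2}$ for $z\in\bbC$. The output $Y_k^\star=X^\star+N_k$ has density $f_k(y)=\bbE[\phi_{\sigma_k}(y-X^\star)]$. We set
\begin{equation}
s=\sqrt{\sigma_2^2-\sigma_1^2},\qquad \tau=\frac{\sigma_1 s}{\sigma_2},
\end{equation}
so that $\tau^{-2}=\sigma_1^{-2}+s^{-2}$, and we let $N\sim\mathcal{N}(0,s^2)$ be independent of all other variables. We write $\supp(P)$ for the closed support of $P$, and $\rmN(\mathcal{I},f)$ for the number of zeros of $f$ in $\mathcal{I}$, counted with multiplicity.

\section{Main Result}
\label{sec:main}
The auxiliary function of \cite{BD} is $G=g+\kappa_1$, where
\begin{equation}
g(y)=\bbE\left[\log\frac{f_2(y+N)}{f_1(y)}\right],\quad
\kappa_1=\log\frac{\sigma_2}{\sigma_1}-C_s.
\end{equation}
The objective in \eqref{eq:Cs} equals $\sfH(Y_1)-\sfH(Y_2)+\log(\sigma_2/\sigma_1)$. Hence $\kappa_1=\sfH(Y_2^\star)-\sfH(Y_1^\star)$, which is nonnegative because $Y_2^\star$ is distributed as $Y_1^\star+N$. Since a constant input achieves zero in \eqref{eq:Cs}, we have
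\begin{equation}
0\le C_s\le\log(\sigma_2/\sigma_1). \label{eq:Cs_range}
\end{equation}
Also, the output densities of every admissible input obey
\begin{equation}
\phi_{\sigma_k}(|y|+\sfA)\le f_{Y_k}(y)\le\phi_{\sigma_k}(0). \label{eq:envelope}
\end{equation}
Their logarithms are thus $O(1+y^2)$ uniformly over inputs. This justifies differentiating the Gaussian integrals below, and shows that $G$ is smooth with at most quadratic growth.

We begin with the known optimality condition \cite{Ozel}, in the form used in \cite{BD}, and include its proof for completeness.

\begin{lemma}\label{lem:KKT}
The function $\Psi(x)=\bbE[G(x+N_1)]$ vanishes on $\supp(P_{X^\star})$.
\end{lemma}
\begin{IEEEproof}
Since $N_1+N$ is distributed as $N_2$,
\begin{equation*}
\Psi(x)=\bbE[\log f_2(x+N_2)]-\bbE[\log f_1(x+N_1)]+\kappa_1,
\end{equation*}
and so $\bbE[\Psi(X^\star)]=0$. Fix $|x|\le\sfA$ and use the input $(1-t)P_{X^\star}+t\delta_x$. The right derivative of $\sfH(Y_k)$ at $t=0$ is $-\bbE[\log f_k(x+N_k)]-\sfH(Y_k^\star)$, so that of the objective is $\Psi(x)$. By optimality, $\Psi\le0$ on $[-\sfA,\sfA]$. Being continuous with mean zero, $\Psi$ vanishes on the support.
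\end{IEEEproof}

\begin{theorem}\label{thm:main}
Let $\sfA>0$ and $0<\sigma_1<\sigma_2$, and put
\begin{equation}
d=\frac{\sigma_2+\sigma_1}{\sigma_2-\sigma_1},\qquad
r=\sqrt{\frac{\frac{\sigma_2^2-\sigma_1^2}{\sigma_2^2}+2C_s}{\frac{1}{\sigma_1^2}-\frac{1}{\sigma_2^2}}},
\end{equation}
and $R=d\sfA+r$. Then
\begin{equation}
|\supp(P_{X^\star})|\le\rmN([-R,R],g+\kappa_1)<\infty, \label{eq:implicit}
\end{equation}
and
\begin{equation}
\rmN([-R,R],g+\kappa_1)\le 44d\,\frac{\sfA^2}{\sigma_1^2}+176d(1+2dC_s)+5. \label{eq:explicit}
\end{equation}
\end{theorem}

This contains \cite[Thm.~1]{BD}, which consists of \eqref{eq:implicit} and the bound $\rho\sfA^2/\sigma_1^2+O(\log\sfA)$ on the same number of zeros. Indeed, since $d>1$, the coefficient there satisfies
\begin{equation}
\rho=(2\rme+1)^2d^2+(d+1)^2>41d^2+4d>44d,
\end{equation}
and by \eqref{eq:Cs_range} the last two terms of \eqref{eq:explicit} are bounded in $\sfA$ for fixed $\sigma_1,\sigma_2$. The proof also gives \eqref{eq:implicit} when zeros are counted without multiplicity.

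\section{Proofs of the Main Results}
\label{sec:proofs}

\subsection{Locating the zeros: Proof of the bound in \eqref{eq:implicit}}
The key lemma uses the change of measure familiar from the Gibbs variational principle. Note first that
\begin{equation}
r^2=\sigma_1^2\left(1+\frac{2\sigma_2^2}{s^2}C_s\right)\ge\sigma_1^2. \label{eq:r}
\end{equation}

\begin{lemma}\label{lem:posterior}
For $|y|\ge\sfA$,
\begin{equation}
G(y)\ge\frac{s^2}{2\sigma_1^2\sigma_2^2}\left((|y|-\sfA)^2-r^2\right). \label{eq:parabola}
\end{equation}
In particular, every real zero of $G$ satisfies $|y|\le\sfA+r\le R$.
\end{lemma}
\begin{IEEEproof}
Let $\bbE_y$ denote expectation given $Y_1^\star=y$. By Bayes' rule, for every $w\in\bbR$,
\begin{equation}
\frac{f_2(w)}{f_1(y)}=\bbE_y\left[\frac{\phi_{\sigma_2}(w-X^\star)}{\phi_{\sigma_1}(y-X^\star)}\right]. \label{eq:Bayes}
\end{equation}
Therefore,
\begin{align}
G(y)&\ge\bbE_y\left[\log\frac{\phi_{\sigma_2}(y+N-X^\star)}{\phi_{\sigma_1}(y-X^\star)}\right]+\kappa_1 \label{eq:Jensen}\\
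&=\bbE_y\left[\frac{(y-X^\star)^2}{2\sigma_1^2}-\frac{(y-X^\star)^2+s^2}{2\sigma_2^2}\right]-C_s \label{eq:averageN}\\
&=\frac{s^2}{2\sigma_1^2\sigma_2^2}\left(\bbE_y\left[(y-X^\star)^2\right]-r^2\right), \label{eq:collect}
\end{align}
where \eqref{eq:Jensen} is Jensen's inequality applied to \eqref{eq:Bayes} and then averaged over $w=y+N$; \eqref{eq:averageN} holds because $N$ is centered, has variance $s^2$ and is independent of $(X^\star,Y_1^\star)$; and \eqref{eq:collect} uses \eqref{eq:r}. Finally, $|y-X^\star|\ge|y|-\sfA\ge0$.
\end{IEEEproof}

To pass from $G$ to $\Psi$ we use Descartes' rule of signs for Laplace transforms. The statement and the induction are classical; see \cite[Part~V]{PS}.

\begin{lemma}\label{lem:Descartes}
Let $\xi\colon\bbR\to\bbR$ be continuous with finitely many zeros, and suppose it changes sign at exactly $\ell$ of them. If $T(t)=\int\xi(y)\rme^{ty}\,\rmd y$ converges absolutely for all real $t$, then $T$ vanishes at no more than $\ell$ real points.
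\end{lemma}
\begin{IEEEproof}
If $\ell=0$, the integrand has one strict sign outside a finite set, so $T$ has no zero. Otherwise, let $\xi$ change sign at $c$. The function $(y-c)\xi(y)$ meets the hypotheses with $\ell-1$ sign changes, and its transform is $\rme^{ct}(\rme^{-ct}T(t))'$. Induction and Rolle's theorem give the claim.
\end{IEEEproof}

Section~\ref{sec:count} shows, without using \eqref{eq:implicit}, that $G$ has finitely many zeros. We may thus take $\xi=G\phi_{\sigma_1}$ in Lemma~\ref{lem:Descartes}, for which $\Psi(x)=\rme^{-x^2/(2\sigma_1^2)}T(x/\sigma_1^2)$. Then
\begin{align}
|\supp(P_{X^\star})|&\le|\{x\in\bbR:\Psi(x)=0\}| \label{eq:chain1}\\
&\le|\{y\in\bbR:G(y)=0\}| \label{eq:chain2}\\
&\le\rmN([-R,R],G), \label{eq:chain3}
\end{align}
where \eqref{eq:chain1} is Lemma~\ref{lem:KKT}; \eqref{eq:chain2} comes from Lemma~\ref{lem:Descartes}; and \eqref{eq:chain3} comes from Lemma~\ref{lem:posterior}.

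\subsection{Counting the zeros: Proof of the bound in \eqref{eq:explicit}}
\label{sec:count}
As in \cite{BD}, we remove the logarithm of $f_1$ by passing to $h=\sigma_1^2f_1G'$.

\begin{lemma}\label{lem:growth}
The function $h$ extends to an entire function, and
\begin{equation}
|h(z)|\le\phi_{\sigma_1}(0)\,(|z|+2\sfA)\,\rme^{|z|^2/(2\tau^2)},\qquad z\in\bbC. \label{eq:growth}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $m(w)=\bbE[X^\star|Y_2^\star=w]$, so that $|m|\le\sfA$. Differentiating $f_2$ gives Tweedie's formula $(\log f_2)'(w)=(m(w)-w)/\sigma_2^2$. Hence, with
\begin{equation}
u(z)=\int\phi_s(z-w)\,m(w)\,\rmd w, \label{eq:u}
\end{equation}
we have $G'(y)=(u(y)-y)/\sigma_2^2-f_1'(y)/f_1(y)$. Writing $\theta=\sigma_1^2/\sigma_2^2\in(0,1)$, we obtain, for real $z$,
\begin{equation}
h(z)=\bbE\left[\phi_{\sigma_1}(z-X^\star)\big((1-\theta)z-X^\star+\theta u(z)\big)\right]. \label{eq:h}
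\end{equation}
For real $a,b$ we have $|\phi_\sigma(a+\rmi b)|=\phi_\sigma(a)\rme^{b^2/(2\sigma^2)}$. So \eqref{eq:u} and \eqref{eq:h} converge locally uniformly on $\bbC$ and define entire functions, and
\begin{align*}
|u(z)|&\le\sfA\,\rme^{|z|^2/(2s^2)},\\
|\phi_{\sigma_1}(z-X^\star)|&\le\phi_{\sigma_1}(0)\,\rme^{|z|^2/(2\sigma_1^2)}.
\end{align*}
Inserting these two bounds in \eqref{eq:h} yields \eqref{eq:growth}.
\end{IEEEproof}

Set $L=\sfA+2r$ and $\lambda=L^2/\tau^2$. By Lemma~\ref{lem:posterior} and \eqref{eq:r}, all real zeros of $G$ lie in $(-L,L)$, and
\begin{equation}
G(L)\ge\frac{3s^2r^2}{2\sigma_1^2\sigma_2^2}\ge\frac{s^2}{\sigma_2^2}=\frac{\tau^2}{\sigma_1^2}.
\end{equation}
Let $y_1\le\dots\le y_n$, with $n\ge1$, be any list of real zeros of $G$ in which no zero appears more often than its multiplicity. By Rolle's theorem, $h$ has zeros $z_1,\dots,z_{n-1}$ in $[y_1,y_n]$, counted with multiplicity. By the mean value theorem, some $y_0\in(y_n,L)$ has $G'(y_0)\ge G(L)/(2L)$. Since $f_1(y_0)\ge\phi_{\sigma_1}(2L)$ by \eqref{eq:envelope}, and $\tau\le\sigma_1$,
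\begin{equation}
h(y_0)\ge\frac{\tau^2}{2L}\,\phi_{\sigma_1}(0)\,\rme^{-2\lambda}. \label{eq:lower}
\end{equation}

We now use the standard device of dividing out the zeros. The function $h(z)/\prod_{j=1}^{n-1}(z-z_j)$ is entire. Each factor $z-z_j$ has modulus at most $2L$ at $z=y_0$, and at least $4L$ on the circle $|z|=5L$. Consequently,
\begin{align}
2^{n-1}&\le\frac{\max_{|z|=5L}|h(z)|}{h(y_0)} \label{eq:maxmod}\\
&\le14\lambda\,\rme^{29\lambda/2} \label{eq:insert}\\
&\le2^{22\lambda+4}, \label{eq:numbers}
\end{align}
where \eqref{eq:maxmod} is the maximum modulus principle for this quotient; \eqref{eq:insert} combines \eqref{eq:growth}, \eqref{eq:lower} and $\sfA\le L$; and \eqref{eq:numbers} uses $\lambda\le2^\lambda$ and $29/2<21\log2$. The list was arbitrary, so
\begin{equation}
\rmN(\bbR,G)\le22\lambda+5=22\,\frac{\sigma_2^2}{s^2}\,\frac{(\sfA+2r)^2}{\sigma_1^2}+5<\infty. \label{eq:final}
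\end{equation}
Finally, $\sigma_2^2/s^2\le(\sigma_1+\sigma_2)^2/s^2=d$, and so by \eqref{eq:r},
\begin{equation*}
(\sfA+2r)^2\le2\sfA^2+8r^2\le2\sfA^2+8\sigma_1^2(1+2dC_s).
\end{equation*}
With these two estimates, \eqref{eq:final} gives \eqref{eq:explicit}. Theorem~\ref{thm:main} is proved.\hfill$\blacksquare$

\begin{remark}[Not used in the proof]\label{rem:growth}
In place of \eqref{eq:growth}, \cite[Lemma~5]{BD} asserts a bound by a polynomial times $\rme^{|z|^2/(2\sigma_1^2)}$, without the factor $\rme^{|z|^2/(2s^2)}$. That bound can fail for large $|z|$. Let $X^\star$ be uniform on $\{\pm\sfA\}$, which is optimal for small $\sfA$ \cite{FBD,LXX}. Then $m(w)=\sfA\tanh(\sfA w/\sigma_2^2)$ and
\begin{equation*}
u(\rmi b)=\rme^{b^2/(2s^2)}\int\phi_s(w)\,m(w)\,\rme^{\rmi bw/s^2}\,\rmd w.
\end{equation*}
Put $\beta=\pi\sigma_2^2/(2\sfA)$. Moving the contour to $\operatorname{Im}w=2\beta$ crosses one simple pole, at $\rmi\beta$, and leaves an integral of size $O(\rme^{-2\beta b/s^2})$. Thus $|u(\rmi b)|\sim c\,\rme^{(b^2-2\beta b)/(2s^2)}$ as $b\to\infty$, with $c>0$. When $b$ is a multiple of $2\pi\sigma_1^2/\sfA$, \eqref{eq:h} reads
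\begin{equation*}
\rme^{-b^2/(2\sigma_1^2)}h(\rmi b)=\phi_{\sigma_1}(\sfA)\big((1-\theta)\rmi b+\theta u(\rmi b)\big),
\end{equation*}
and this outgrows every polynomial in $b$.

The extra factor explains why Lemma~\ref{lem:posterior} is needed to recover $\rho$. Since $\tau^{-2}\ge d/(4\sigma_1^2)$, running our count on all of $[-R,R]$ would give a coefficient of order $d^3$, whereas $\rho$ has order $d^2$.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}
Once the zeros of $G$ are located by Jensen's inequality under the posterior, the support-size theorem of Barletta and Dytso follows from textbook calculus and the maximum modulus principle. The argument covers all $\sfA>0$ and $0<\sigma_1<\sigma_2$, and it lowers the coefficient of $\sfA^2/\sigma_1^2$ from quadratic to linear in $d$.

The order $\sfA^2$ is not improved here. Our count uses only the amplitude constraint and the value of $\kappa_1$. Since Gaussian mixtures with means in $[-\sfA,\sfA]$ can have on the order of $\sfA^2$ modes \cite{KK}, a subquadratic bound will probably have to make more use of optimality. A natural question is whether the point-to-point rate $\sfA^{4/3}$ of \cite{Li} persists in the presence of an eavesdropper.

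\end{document}
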